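# Finite Convergence of Momentum Methods for Convex Variational Inequality Problems without Weak Sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that momentum can produce finite convergence when the solution set is not weak sharp. We consider variational inequality problems whose operator is the gradient of a convex function. We introduce inner sharpness, which imposes the sharpness condition at a single relative interior point of the solution set. Under a Hölder growth condition and explicit parameter rules, the proximal point method with heavy-ball momentum converges finitely from almost every starting pair if and only if the solution set is inner sharp. For piecewise linear-quadratic problems and a constant proximal parameter, this holds with every starting pair. We also treat Nesterov's method for unconstrained problems, with momentum $k/(k+3)$ and step below $1/L$. If the objective has cubic growth and a locally Hölder Hessian with exponent above $1/3$, the method converges finitely from almost every starting pair if and only if the solution set has an interior point. For the $p$-th power penalty of a strictly feasible system of linear inequalities, it does so from every starting pair when $7/3<p\le3$, and from almost every pair when $3<p<4$. Neither $3$ nor $4$ can be replaced by a larger number.

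**Keywords:** variational inequality problem; finite convergence; weak sharpness; heavy-ball method; Nesterov's method

## 1. Introduction

Variational inequalities give a common form to the optimality conditions of constrained problems. For a closed convex set $S\subset\mathbb R^n$, the problem $VIP(F,S)$ asks for $\bar x\in S$ with

$$\langle F(\bar x),y-\bar x\rangle\ge0,\quad\forall y\in S.$$

In this paper $F=\nabla f$, where $f$ is convex and continuously differentiable. The solution set $\bar S$ is then the set of minimizers of $f$ on $S$, and we suppose that it is nonempty. As in [1], a sequence *converges finitely* to $\bar S$ if all its terms from some index on belong to $\bar S$. It may continue to move inside $\bar S$.

The theory of finite convergence is built on sharpness. Rockafellar [2], Polyak [3], Ferris [4], and Burke and Ferris [5] derived finite convergence of the proximal point and gradient projection methods from sharp or weak sharp minima. Burke and Moré [6] gave a criterion under non-degeneracy that does not depend on the algorithm. Marcotte and Zhu [7] and Xiu and Zhang [8] obtained such criteria for weak sharp variational inequalities. Since these hypotheses often fail, Zhao, Wang and Zhang [1] introduced augmented weak sharpness, a joint property of the solution set and a feasible sequence. Under it, the sequence converges finitely exactly when its projected gradients tend to zero. This raises the question of which conditions on the problem alone, weaker than weak sharpness, force a given algorithm to converge finitely.

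We answer this question for methods with the momentum of Polyak [9] or Nesterov [10]. Earlier work on these methods gives rates under Hölder growth [11], convergence when the solution set has interior points (see [12,13]), and identification of the active constraints under non-degeneracy [14]. Dry friction stops an inertial method after finitely many steps, but at an approximate solution [15]. The closest results on exact solutions concern feasibility problems with an interior point: the reflection method of Motzkin and Schoenberg [16], Spingarn's method [17], the Douglas–Rachford method in the affine-polyhedral case [18], and perceptron-type methods [19]. We know of no earlier theorem in which heavy-ball or Nesterov momentum is the cause of finite convergence.

We prove two groups of results.

* For the proximal point method with heavy-ball momentum, under Hölder growth and the parameter rules of Section 3.2, sharpness at **one** relative interior solution is necessary and sufficient for finite convergence from almost every starting pair (Theorem 2). For piecewise linear-quadratic problems with a constant proximal parameter, there are no exceptional starting pairs (Theorem 3).
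* Nesterov's unmodified method converges finitely from almost every starting pair on a class of smooth unconstrained problems whose solution set has an interior point, although the gradient and the Hessian vanish at every solution (Theorem 4). For power penalties of linear inequalities we find the two critical exponents (Theorem 5).

The proofs combine two observations. First, near the relative boundary of $\bar S$ the gradients cannot cancel one another. An oscillation argument modelled on Atkinson's [20] then bounds the rescaled velocity. Second, the iteration preserves volume, or nearly so, in the variables of position and rescaled velocity. The limits therefore cannot concentrate on the relative boundary. Volume preservation is used in a similar way to show that collisions are improbable in celestial mechanics [21].

Section 2 introduces inner sharpness, Section 3 proves the finite convergence theorems, and Section 4 states what remains open. We first fix the notation.

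We write $T_Q$, $N_Q$, $P_Q$, $\operatorname{ri}Q$ and $\delta_Q$ for the tangent cone, normal cone, projection, relative interior and indicator function of a closed convex set $Q$. The polar of a cone $K$ is $K^\circ$. Put

$$\varphi=f-\min_Sf+\delta_S .$$

Our methods commute with translations, so we assume $0\in\operatorname{ri}\bar S$. Let $V$ be the linear span of $\bar S$, and fix $r>0$ such that $\bar S$ contains the ball of $V$ with center $0$ and radius $r$. The components of $x$ in $V$ and $V^\perp$ are $x_V$ and $x_\perp$. "Almost every" refers to Lebesgue measure. The letters $c$ and $C$ denote positive constants that do not depend on the iteration index.

A convex function is *piecewise linear-quadratic* (PLQ) if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two. Its conjugate is then PLQ, the graph of its subdifferential is a finite union of polyhedra, and its proximal mapping is piecewise affine (Theorem 11.14 and Proposition 12.30 in [22]).

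## 2. The Inner Sharpness of Solution Sets

We recall weak sharpness and then weaken it.

**Definition 1** ([7]). *The set $\bar S$ is weak sharp if*

$$-F(\bar x)\in\operatorname{int}\bigcap\nolimits_{x\in\bar S}\big[T_S(x)\cap N_{\bar S}(x)\big]^\circ,\quad\forall\bar x\in\bar S.\tag{1}$$

**Definition 2.** *The set $\bar S$ is inner sharp if there is one point $\bar x\in\operatorname{ri}\bar S$ with*

$$-F(\bar x)\in\operatorname{int}\big[T_S(\bar x)\cap N_{\bar S}(\bar x)\big]^\circ.\tag{2}$$

This is a local sharpness condition of the kind studied in [23]. It is implied by (1), and it always holds when $\bar S$ has an interior point.

**Example 1.** Let $S=\{x\in\mathbb R^2\mid x_2\ge0\}$ and $f(x)=x_2+\frac12(|x_1|-1)_+^2$. Then $\bar S=[-1,1]\times\{0\}$ and $F=(0,1)$ on $\bar S$. Condition (2) holds at $(0,0)$ and fails at $(1,0)$. So $\bar S$ is inner sharp but not weak sharp.

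Start the proximal point method at $(2,0)$, with any parameters $\rho_k>0$. Its iterates are

$$x^k=\Big(1+\prod_{j\le k}(1+\rho_j)^{-1},\,0\Big),$$

and none of them is a solution. If $\sum\rho_k=\infty$, their projected gradients tend to zero. By Theorem 4 in [1], $\bar S$ is then not augmented weak sharp relative to this sequence. Theorem 3 below shows that adding momentum gives finite convergence from every starting pair.

**Theorem 1.** *The set $D=\partial\varphi(\bar x)$ is the same for all $\bar x\in\operatorname{ri}\bar S$, and $D\subset V^\perp$. The following are equivalent:*

(a) *$\bar S$ is inner sharp;*

(b) *$D$ is a neighborhood of $0$ in $V^\perp$;*

(c) *there is $\sigma>0$ such that*
$$\varphi(x)\ge\sigma\|x_\perp\|,\quad\forall x\in\mathbb R^n.\tag{3}$$

**Proof of Theorem 1.** Let $\bar x\in\operatorname{ri}\bar S$. Every $g\in\partial\varphi(\bar x)$ satisfies $\langle g,x-\bar x\rangle\le0$ on $\bar S$, so $g\in V^\perp$. Hence

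$$\partial\varphi(\bar x)=\{g\in V^\perp\mid\varphi(x)\ge\langle g,x\rangle\text{ for all }x\}.$$

This proves the first assertion and the equivalence of (b) and (c).

Next, $N_S(\bar x)\subset N_{\bar S}(\bar x)=V^\perp$, so the polar cone in (2) is $N_S(\bar x)+V$. Since $D=F(\bar x)+N_S(\bar x)$, condition (2) says that $0\in\operatorname{int}(D+V)$. This is (b). □

Inner sharpness says nothing about the growth of $\varphi$ along $V$. There we need only a weak condition.

**Definition 3.** *The function $\varphi$ has growth of order $p$ if, for some $\mu>0$,*

$$\varphi(x)\ge\mu\operatorname{dist}(x,\bar S)^p\quad\text{whenever }\operatorname{dist}(x,\bar S)\le1.\tag{4}$$

Growth of order $p$ implies growth of every larger order. By convexity, it also gives $\varphi(x)\ge\mu$ when $\operatorname{dist}(x,\bar S)\ge1$.

**Remark 1.** If $f$ and $S$ are semialgebraic and $\bar S$ is bounded, then (4) holds for some $p$ by the Łojasiewicz inequality [24].

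If $\varphi$ is PLQ, then (4) holds with $p=2$. Indeed, Robinson's theorem [25] gives $\operatorname{dist}(y,\bar S)\le C\|g\|$ for all sufficiently small $g\in\partial\varphi(y)$. Apply this to the proximal point $y$ of $x$ and to $g=x-y$, which satisfies $\|g\|^2\le2\varphi(x)$.

**Remark 2.** The description of $D$ and the equivalence of (b) and (c) hold for every closed convex function $\varphi$ that attains the minimum value $0$. For such a function we take (3) as the definition of inner sharpness. Section 3.2 is valid in this generality.

## 3. Finite Convergence

### 3.1. Two Lemmas on Momentum

All our methods have the form

$$u^{k+1}=u^k+\beta_k(u^k-u^{k-1})-s_kg^k,\quad k\ge1,\tag{5}$$

with $\beta_k,s_k>0$ and a *starting pair* $(u^0,u^1)$. Choose $w_k>0$ with $w_k=\beta_kw_{k+1}$. In every case below, $\sum1/w_k<\infty$. Define

$$\pi^k=w_k(u^k-u^{k-1}),\quad m_k=s_kw_{k+1},\quad\tau_k=\sum_{j>k}\frac1{w_j},\quad M_k=\sum_{j<k}m_j\|g^j\|.$$

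Then (5) becomes

$$\pi^{k+1}=\pi^k-m_kg^k,\qquad u^{k+1}=u^k+\pi^{k+1}/w_{k+1}.\tag{6}$$

If $\{M_k\}$ is bounded, then $\pi^k$ converges to some vector $-v$, and the limit $x^*$ of $\{u^k\}$ satisfies

$$u^k=x^*+\tau_kv+o(\tau_k).\tag{7}$$

The first lemma is our tool for bounding $M_k$.

**Lemma 1.** *Let $Q$ be a closed convex subset of a Euclidean space that contains the ball with center $0$ and radius $r$. Let $\{u^k\}$ satisfy (5) and converge to $x^*\in Q$. Put $d_k=\min\{\operatorname{dist}(u^k,Q),\operatorname{dist}(u^{k+1},Q)\}$. Assume that $M_k\to\infty$ and that*

(a) *every accumulation point of the vectors $g^k/\|g^k\|$, $g^k\ne0$, lies in $N_Q(x^*)$;*

(b) *there are $\nu>0$ and $q\ge1$ such that $\|g^k\|\ge\nu d_k^q$ for all large $k$ with $d_k\ge\tau_{k+1}$.*

*Then the following hold.*

(i) *If $q>1$, then $\sum_{j\ge k}m_j\tau_{j+1}^q\le CM_k^{1-q}$ for large $k$. In particular, this series converges.*

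(ii) *If $q=1$, $\beta_k\equiv\lambda/(1+\lambda)$ and $s_k\equiv1/(1+\lambda)$, then $2\lambda\nu r\le\|x^*\|$.*

**Proof of Lemma 1.** Let $N=N_Q(x^*)$. Because $Q$ contains the ball, $\langle\eta,x^*\rangle\ge r\|\eta\|$ for all $\eta\in N$. By (a), $N\ne\{0\}$, so $x^*\ne0$. Put $\gamma=r/\|x^*\|$.

Condition (a) gives $\|g^j-P_Ng^j\|=o(\|g^j\|)$. Since $M_k\to\infty$, it follows from (6) that

$$-\pi^k=\eta^k+o(M_k),\qquad\eta^k=\sum_{j<k}m_jP_Ng^j\in N,\qquad\langle\eta^k,x^*\rangle\ge(r-o(1))M_k.$$

Now $u^k-x^*=-\sum_{j>k}\pi^j/w_j$. Taking the inner product with $x^*$ shows that

$$h_k=\sum_{j>k}M_j/w_j$$

is finite. Moreover, $u^k-x^*$ differs by $o(h_k)$ from an element of $N$ of norm at least $(\gamma-o(1))h_k$. For $\eta\in N$ we have $\operatorname{dist}(x^*+\eta,Q)=\|\eta\|$. Hence, for large $k$,

$$d_k\ge\tfrac\gamma2h_{k+1}\ge\tfrac\gamma2M_{k+1}\tau_{k+1}\ge\tau_{k+1},\tag{8}$$

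and the inequality in (b) applies.

(i) By (8), $M_{k+1}-M_k\ge c\,m_k\tau_{k+1}^qM_{k+1}^q$. Thus

$$c\,m_k\tau_{k+1}^q\le\int_{M_k}^{M_{k+1}}t^{-q}\,dt,$$

and summation gives the claim.

(ii) Write $\beta=\beta_k$ and $s=s_k=1-\beta$. From the definition of $h_k$,

$$h_k-h_{k+1}=\beta(h_{k-1}-h_k)+s\|g^k\|.$$

With $A=1+s\nu\gamma/2$ and $\theta_k=h_{k+1}/h_k$, inequality (8) gives $A\theta_k+\beta/\theta_{k-1}\le1+\beta$ for large $k$. Average this over $k$ and use $A\theta+\beta/\theta\ge2\sqrt{A\beta}$. We obtain $4A\beta\le(1+\beta)^2$, which is $2\lambda\nu\gamma\le1$. □

**Lemma 2.** *Let $\Psi_k$ be homeomorphisms of $\mathbb R^{2n}$ such that $\operatorname{vol}\Psi_k(A)=\int_AJ_k$ for all Borel sets $A$. Suppose that $\inf_kJ_k>0$ at every point and that $\Psi_k\to\Psi$ pointwise. Then $\Psi^{-1}(Z)$ is null for every null set $Z$.*

**Proof of Lemma 2.** Let $A_\varepsilon=\{\inf_kJ_k\ge\varepsilon\}$, and let $U\supset Z$ be open. Each point of $A_\varepsilon\cap\Psi^{-1}(Z)$ lies in $A_\varepsilon\cap\Psi_k^{-1}(U)$ for all large $k$. These sets have measure at most $\operatorname{vol}(U)/\varepsilon$. By Fatou's lemma, the same bound holds for the outer measure of $A_\varepsilon\cap\Psi^{-1}(Z)$. Let $\operatorname{vol}(U)\to0$, and then let $\varepsilon\to0$. □

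### 3.2. The Proximal Point Method with Momentum

Consider the iteration

$$\begin{aligned}&x^k=\operatorname*{argmin}_x\big\{\rho_k\varphi(x)+\tfrac12\|x-u^k\|^2\big\},\\&(1+\lambda_{k+1})(u^{k+1}-u^k)=\lambda_k(u^k-u^{k-1})+x^k-u^k.\end{aligned}\tag{9}$$

The sequence $\{x^k\}$ is feasible, and $\lambda_k\equiv0$ gives the proximal point method. We work under either of the following rules.

**(R1)** The function $\varphi$ has growth of some order $p\ge3$, and $\lambda_k=k$. The parameters $\rho_k>0$ are nondecreasing, $\inf_k\rho_kk^{3-p}>0$, and $\rho_{k+1}/\rho_k=1+O(k^{-1}\ln k)$.

**(R2)** The function $\varphi$ has growth of order $2$, and $\bar S$ is bounded. The parameters $\rho_k\equiv\rho>0$ and $\lambda_k\equiv\lambda$ are constant, with $\lambda>\big(\frac12+\frac1{\rho\mu}\big)\operatorname{diam}(\bar S)/r$.

If $\varphi$ has growth of order at most $3$, then (R1) allows any constant $\rho_k$. The momentum in (R1) is that of [26], and the parametrization by $\lambda_k$ is taken from [27].

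Iteration (9) has the form (5) with

$$g^k=u^k-x^k\in\rho_k\partial\varphi(x^k),\qquad\beta_k=\frac{\lambda_k}{1+\lambda_{k+1}},\qquad s_k=\frac1{1+\lambda_{k+1}}.$$

Under (R1) we take $w_k=k(k+1)$, so that $\tau_k=1/(k+1)$. Under (R2) we take $w_k=(1+1/\lambda)^k$. In both cases

$$m_k\tau_k=1,\qquad w_k=\lambda_km_k,\qquad w_{k+1}=(1+\lambda_{k+1})m_k.\tag{10}$$

Let $\Phi_k(u)=\min_x\{\rho_k\varphi(x)+\frac12\|x-u\|^2\}$. This function is convex with $1$-Lipschitz gradient, and $g^k=\nabla\Phi_k(u^k)$. By (6), the map $(u^k,\pi^k)\mapsto(u^{k+1},\pi^{k+1})$ is a composition of two shears. It is therefore a homeomorphism that preserves Lebesgue measure.

**Lemma 3.** *Assume (R1) or (R2), and let $\bar S$ be inner sharp. For every starting pair, $u^k$ and $x^k$ converge to the same point $x^*\in\bar S$. For all large $k$,*

$$\langle g^k_V,x^k-x\rangle\ge\tfrac12\rho_k\varphi(x^k),\quad\forall x\in\bar S.\tag{11}$$

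*Furthermore,*

$$\sum_km_k\big(\|g_V^k\|+\|x^k_\perp\|\big)<\infty.\tag{12}$$

**Proof of Lemma 3.** We use the Lyapunov function of [27]. Put

$$z^k=u^k+\lambda_k(u^k-u^{k-1}),\qquad\Theta_k=\Phi_k(u^k)=\rho_k\varphi(x^k)+\tfrac12\|g^k\|^2,$$

and $E_k=\|z^k\|^2+2\lambda_k\Theta_{k-1}$ for $k\ge2$. By (9), $z^{k+1}=z^k-g^k$.

The subgradient inequality at the points of the ball of radius $r$ in $V$ gives

$$\langle g^k,x^k\rangle\ge\rho_k\varphi(x^k)+r\|g_V^k\|.$$

Convexity of $\Phi_k$ gives

$$\langle g^k,u^k-u^{k-1}\rangle\ge\Theta_k-\Phi_k(u^{k-1})\ge\Theta_k-\Theta_{k-1}-(\rho_k-\rho_{k-1})\varphi(x^{k-1}).$$

Inserting both inequalities in the expansion of $\|z^k-g^k\|^2$, we obtain

$$\|z^{k+1}\|^2+2(1+\lambda_k)\Theta_k+2r\|g_V^k\|\le E_k+2\lambda_k(\rho_k-\rho_{k-1})\varphi(x^{k-1}).\tag{13}$$

Under (R2), this yields $\sum\Theta_k<\infty$. Under (R1), the right side is at most $E_k\rho_k/\rho_{k-1}$. Hence $E_{k+1}/\rho_k$ is nonincreasing, so $\Theta_k/\rho_k=O(1/k)$ and $\operatorname{dist}(x^k,\bar S)=O(k^{-1/p})$. In both cases $\operatorname{dist}(x^k,\bar S)\to0$ and $\|g^k\|/\rho_k\to0$.

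By (3), for large $k$ we have

$$\langle g^k_\perp,x^k_\perp\rangle\le\|g^k\|\varphi(x^k)/\sigma\le\tfrac12\rho_k\varphi(x^k).$$

Subtracting this from $\langle g^k,x^k-x\rangle\ge\rho_k\varphi(x^k)$ proves (11). With $x=P_{\bar S}(x^k)$, we get

$$\rho_k\varphi(x^k)\le2\|g_V^k\|\operatorname{dist}(x^k,\bar S).\tag{14}$$

The last term of (13) is zero under (R2). Under (R1), it is $O(k^{-1/p}\ln k)\|g_V^{k-1}\|$ by (14). Thus it is eventually at most $r\|g_V^{k-1}\|$. Summing (13) shows that $E_k$ is bounded and $\sum\|g_V^k\|<\infty$.

It follows that $\Theta_k\to0$, so $g^k\to0$ and $u^k_\perp\to0$. It also follows that $z_V^k$ converges. Since

$$u^k=\frac{\lambda_ku^{k-1}+z^k}{1+\lambda_k}\quad\text{and}\quad\sum_k\frac1{1+\lambda_k}=\infty,$$

the sequence $u_V^k$ has the same limit. This proves the convergence.

To prove (12), apply Lemma 1 in the space $V$ to $u_V^k$, $g_V^k$ and $Q=\bar S$. Condition (a) follows from (11). Put $D_k=\operatorname{dist}(u_V^k,\bar S)\ge d_k$. For large $k$, (4) and (14) give

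$$\|g_V^k\|\ge\tfrac12\mu\rho_k\operatorname{dist}(x^k,\bar S)^{p-1},\qquad D_k\le\operatorname{dist}(x^k,\bar S)+\|g_V^k\|.$$

Under (R1), these imply $\|g_V^k\|\ge c\min\{D_k,\rho_kD_k^{p-1}\}$. If $1\ge D_k\ge\tau_{k+1}=1/(k+2)$, the right side is at least a constant times $D_k^2$. So (b) holds with $q=2$, while $\sum m_k\tau_{k+1}^2=\infty$.

Under (R2), condition (b) holds with $q=1$ and $\nu=\rho\mu/(\rho\mu+2)$, while $2\lambda\nu r>\operatorname{diam}\bar S\ge\|x^*\|$.

In both cases Lemma 1 rules out $\sum m_k\|g_V^k\|=\infty$. Finally, $\|x^k_\perp\|=O(\|g_V^k\|)$ by (3) and (14). □

**Theorem 2.** *Assume (R1) or (R2). For the feasible sequence $\{x^k\}$ generated by (9), the following are equivalent:*

(a) *$\bar S$ is inner sharp;*

(b) *$\{x^k\}$ converges finitely to $\bar S$ for almost every starting pair;*

(c) *$\{x^k\}$ converges finitely to $\bar S$ for a set of starting pairs of positive measure.*

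*When they hold, the limit of $\{x^k\}$ lies in $\operatorname{ri}\bar S$ for almost every starting pair.*

**Proof of Theorem 2.** (Sufficiency) Assume (a). Consider the scalar equation

$$w_{k+1}(\xi_{k+1}-\xi_k)=w_k(\xi_k-\xi_{k-1})-m_k\xi_k.\tag{15}$$

This is iteration (9) for the function $\delta_{\{0\}}$ on $\mathbb R$, so all its solutions tend to zero by Lemma 3. For two solutions $\xi$ and $\eta$, the quantity $w_k(\xi_{k-1}\eta_k-\xi_k\eta_{k-1})$ does not depend on $k$. Fix $\xi$ and $\eta$ for which it equals $1$, and put

$$\omega^k(\xi)=\xi_k\pi^k_\perp-w_k(\xi_k-\xi_{k-1})u^k_\perp.$$

Define $\omega^k(\eta)$ in the same way. The linear map $(u^k_\perp,\pi^k_\perp)\mapsto(\omega^k(\xi),\omega^k(\eta))$ preserves volume. Hence so does

$$\Psi_k(u^1,\pi^1)=\big(u^k_V,\ \pi^k_V,\ \omega^k(\xi),\ \omega^k(\eta)\big).$$

From (6), (15) and $g^k_\perp=u^k_\perp-x^k_\perp$, we find

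$$\omega^{k+1}(\xi)-\omega^k(\xi)=m_k\xi_kx^k_\perp,$$

and likewise for $\eta$. By Lemma 3, all four components of $\Psi_k$ converge at every point. The first one converges to $x^*$.

The relative boundary of $\bar S$ is null in $V$. By Lemma 2, $x^*\in\operatorname{ri}\bar S$ for almost every starting pair. For such a pair, $x_V^k\in\operatorname{ri}\bar S$ for large $k$. Then (11) forces $g_V^k=0$, and hence $\varphi(x^k)=0$. This proves (b) and the last assertion. Clearly (b) implies (c).

(Necessity) We first show that a solution of (15) which is eventually nonnegative is eventually zero. Under (R2), this holds because the characteristic polynomial $t^2-2\beta t+\beta$, with $\beta=\lambda/(1+\lambda)$, has nonreal roots.

Under (R1), put $\zeta_k=(k+1)\xi_k-k\xi_{k-1}$. Then $\zeta_{k+1}=\zeta_k-\xi_k$, so $\zeta_k$ is eventually nonincreasing. Its averages tend to $\lim\xi_k=0$. Hence $\zeta_k\downarrow0$ and $\sum\xi_k<\infty$. On the other hand, $\zeta_k\ge0$ means that $(k+1)\xi_k$ is eventually nondecreasing. These two facts force $\xi_k=0$ for large $k$.

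Now suppose that (a) fails. By Theorem 1, there is a unit vector $e\in V^\perp$ with $\langle g,e\rangle\ge0$ for all $g\in D$. Let $A_K$ be the set of starting pairs for which $x^k\in\bar S$ for all $k\ge K$. It suffices to show that $A_K$ is null.

On $A_K$ we have $x^k=P_{\bar S}(u^k)$ for $k\ge K$. From step $K$ on, the iteration therefore agrees with (9) for the function $\delta_{\bar S}$. This function is inner sharp and satisfies (4) with the same constants. The steps of both iterations are measure-preserving homeomorphisms. So the first part of the proof shows that, for almost every pair in $A_K$, we have $x^k\in\operatorname{ri}\bar S$ for all large $k$.

For these pairs $g^k\in D$, and so

$$\xi_k=\langle u^k,e\rangle=\langle g^k,e\rangle\ge0$$

for large $k$. This sequence satisfies (15) for $k\ge K$, hence it eventually vanishes. For each $k$, the condition $\langle u^k,e\rangle=0$ defines a null set of starting pairs. Thus $A_K$ is null, and (c) fails. □

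For PLQ problems the exceptional set is empty. In particular, the usual initialization $u^0=u^1$ is covered.

**Theorem 3.** *Let $\varphi$ be PLQ and let $\rho_k\equiv\rho>0$. Suppose that $\lambda_k=k$, or that (R2) holds. Then $\{x^k\}$ converges finitely to $\bar S$ from every starting pair if and only if $\bar S$ is inner sharp.*

**Proof of Theorem 3.** By Remark 1, one of (R1) and (R2) holds, so necessity follows from Theorem 2. Let $\bar S$ be inner sharp, and fix a starting pair.

We first reduce to the space $V$. The graph of $\rho\,\partial\varphi$ is a finite union of polyhedra, and $(x^k,g^k)\to(x^*,0)$. For large $k$, the graph therefore contains the segment joining these two points. For $0<t\le1$, (3) and the subgradient inequality give

$$\rho\sigma t\|x^k_\perp\|\le\rho\varphi\big(x^*+t(x^k-x^*)\big)\le t^2\langle g^k,x^k-x^*\rangle.$$

Letting $t\to0$, we get $x^k\in V$. Consequently $g_V^k=\nabla\Phi(u_V^k)$ for large $k$, where

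$$\Phi(u)=\min_{x\in V}\{\rho\varphi(x)+\tfrac12\|x-u\|^2\},\quad u\in V.$$

By (12) and (7), there is $v\in V$ such that

$$e^k=u_V^k-x^*-\tau_kv=o(\tau_k),\qquad\tilde\pi^k=w_k(e^k-e^{k-1})\to0.$$

The map $\nabla\Phi$ is piecewise affine and vanishes at $x^*$. So there are positively homogeneous piecewise linear maps $R_1$ and $R_2$ such that, for small $h$,

$$\nabla\Phi(x^*+h)=R_1(h),\qquad R_1(v+h)=R_1(v)+R_2(h).$$

Thus $g_V^k=\tau_kR_1(v)+R_2(e^k)$ for large $k$. Since $m_k\tau_k=1$, (12) forces $R_1(v)=0$.

Fix a small $\varepsilon>0$. The function $h\mapsto\Phi(x^*+\varepsilon v+h)$ vanishes at $0$ and has gradient $R_2$ near $0$. Extend it from a neighborhood of $0$ to a function $\Phi_0$ on $V$ that is positively homogeneous of degree two. Then $\Phi_0$ is convex and nonnegative, and its gradient $R_2$ is $1$-Lipschitz. In particular, $\|\nabla\Phi_0\|^2\le2\Phi_0$.

For large $k$ we have $g_V^k=\nabla\Phi_0(e^k)$ and $\tilde\pi^{k+1}=\tilde\pi^k-m_kg_V^k$. Therefore

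$$\begin{aligned}\|\tilde\pi^{k+1}\|^2-\|\tilde\pi^k\|^2&=-2m_kw_{k+1}\langle g_V^k,e^{k+1}-e^k\rangle-m_k^2\|g_V^k\|^2\\&\ge-2m_kw_{k+1}\big(\Phi_0(e^{k+1})-\Phi_0(e^k)\big)-2m_k^2\Phi_0(e^k).\end{aligned}$$

By (10), $m_k(w_{k+1}-m_k)=\lambda_{k+1}m_k^2\ge m_{k-1}w_k$. Hence

$$W_k=\|\tilde\pi^k\|^2+2m_{k-1}w_k\Phi_0(e^k)$$

is eventually nondecreasing. On the other hand,

$$m_{k-1}w_k\Phi_0(e^k)\le\lambda_km_k^2\|g_V^k\|\,\|e^k\|=O\big(\lambda_km_k\|g_V^k\|\big).$$

Since $\sum m_k\|g_V^k\|<\infty$ and $\sum1/\lambda_k=\infty$, we obtain $\liminf W_k=0$. So $W_k=0$ for all large $k$. Then $g_V^k=0$, and $x^k\in\bar S$ by (11). □

Theorem 2 and Remark 1 give one choice of parameters for a whole class of problems.

**Corollary 1.** *Let $\lambda_k=k$ and $\rho_k=k^{\ln k}$. If $f$ and $S$ are semialgebraic and $\bar S$ is bounded, then $\{x^k\}$ converges finitely from almost every starting pair if and only if $\bar S$ is inner sharp.*

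The results also apply to the ordinary heavy-ball method, which uses only gradients.

**Corollary 2.** *Let $S=\mathbb R^n$, let $\nabla f$ be $L$-Lipschitz, and let $\bar S$ have an interior point. Consider (5) with $g^k=\nabla f(u^k)/L$ in either of the following cases:*

(a) *$\varphi$ has growth of order $3$, $\beta_k=k/(k+2)$ and $s_k=1/(k+2)$;*

(b) *$\varphi$ has growth of order $2$, $\bar S$ is bounded, $\beta_k\equiv\beta<1$ is sufficiently close to $1$, and $s_k\equiv1-\beta$.*

*Then $\{u^k\}$ converges finitely to $\bar S$ from almost every starting pair. If $f$ is PLQ, it does so from every starting pair.*

**Proof of Corollary 2.** The function $(\varphi/L)^*-\frac12\|\cdot\|^2$ is convex (Proposition 12.60 in [22]). Its conjugate $\tilde\varphi$ has Moreau envelope $\varphi/L$. Hence $\tilde\varphi\ge\varphi/L$ and $\operatorname{argmin}\tilde\varphi=\bar S$. Also, $\tilde\varphi$ is PLQ when $f$ is.

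The given iteration is (9) for $\tilde\varphi$, with $\rho_k\equiv1$ and $V=\mathbb R^n$. The proofs of Theorems 2 and 3 give $g^k=g_V^k=0$ for large $k$. □

### 3.3. Nesterov's Method

In this subsection $S=\mathbb R^n$, $\min f=0$, and $\nabla f$ is $L$-Lipschitz. Fix $0<s<1/L$ and $\alpha>1$. Nesterov's method is

$$y^k=u^k+\frac k{k+\alpha}(u^k-u^{k-1}),\qquad u^{k+1}=y^k-s\nabla f(y^k).\tag{16}$$

It has the form (5) with $g^k=\nabla f(y^k)$. The numbers $w_k$ and $m_k$ are of order $k^\alpha$, and $\tau_k$ is of order $k^{1-\alpha}$. Put

$$p_1=\frac{2\alpha}{\alpha-1},\qquad p_2=\frac{2(\alpha+1)}{\alpha-1}.$$

For the standard choice $\alpha=3$, we have $p_1=3$ and $p_2=4$.

One step of (16) is the shear $y^k=u^k+\pi^k/w_{k+1}$, followed by

$$(y^k,\pi^k)\mapsto\big(y^k-s\nabla f(y^k),\ \pi^k-m_k\nabla f(y^k)\big).$$

So, if $f$ is $C^2$, the map $\Psi_k(u^1,\pi^1)=(u^k,\pi^k)$ is a $C^1$ diffeomorphism with Jacobian

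$$J_k=\prod_{j<k}\det\big(I-s\nabla^2f(y^j)\big).\tag{17}$$

In particular, $\inf_kJ_k>0$ whenever $\sum\|\nabla^2f(y^k)\|<\infty$.

**Lemma 4.** *Let $\bar S$ have an interior point, and let $f$ have growth of order $p>2$. For every starting pair, $u^k$ and $y^k$ converge to a point $x^*\in\bar S$. If $p\le p_1$, then $\sum k^\alpha\|g^k\|<\infty$. If $p>p_1$, then $M_k=O(k^\kappa)$, where $\kappa=\alpha-1-2/(p-2)>0$.*

**Proof of Lemma 4.** We use the standard inequality [28]

$$f(u^{k+1})\le f(x)+\langle g^k,y^k-x\rangle-\tfrac s2\|g^k\|^2,\quad\forall x.\tag{18}$$

Put $\Delta_k=\|u^k-u^{k-1}\|^2$ and $E_k=2sf(u^k)+\Delta_k$. Taking $x=u^k$ gives $E_{k+1}\le E_k-(1-\beta_k^2)\Delta_k$. Hence $\sum\Delta_k/k<\infty$, and so $\sum_{j\le k}\Delta_j=o(k)$.

Suppose that $E_k\ge\varepsilon>0$ for all $k$. Taking $x=0$ in (18) and writing $h_k=\|u^k\|^2$, we get

$$w_{k+1}(h_{k+1}-h_k)\le w_k(h_k-h_{k-1})+w_{k+1}(2\Delta_k+\Delta_{k+1}-\varepsilon).$$

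Summation gives $h_{k+1}-h_k\le-ck$ for large $k$, which is impossible. Thus $E_k\to0$, and $\operatorname{dist}(y^k,\bar S)\to0$.

Next put $t_k=(k+\alpha-1)/(\alpha-1)$ and

$$z^k=t_ku^k-(t_k-1)u^{k-1},\qquad G_k=t_k^2f(u^k)+\|z^k\|^2/(2s).$$

Then $z^{k+1}=z^k-st_{k+1}g^k$. Add (18) at $x=u^k$, with weight $t_{k+1}(t_{k+1}-1)$, to (18) at $x=rg^k/\|g^k\|$, with weight $t_{k+1}$. If $g^k=0$, use $x=0$ for the second point. The result is

$$G_{k+1}\le G_k-rt_{k+1}\|g^k\|+(t_{k+1}^2-t_{k+1}-t_k^2)f(u^k).$$

The last coefficient is at most $Ct_k$, and

$$f(u^k)\le f(y^{k-1})\le\|g^{k-1}\|\operatorname{dist}(y^{k-1},\bar S).$$

So the last term is eventually at most $\frac r2t_k\|g^{k-1}\|$, and $\sum t_{k+1}\|g^k\|<\infty$. Hence $z^k$ converges. As in Lemma 3, so does $u^k$, and then so does $y^k$.

Finally, apply Lemma 1 with $Q=\bar S$ and $q=p-1$. Condition (a) holds because $\langle g^k,y^k-x\rangle\ge0$ on $\bar S$. Condition (b) holds because

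$$\|g^k\|\ge\mu\operatorname{dist}(y^k,\bar S)^{p-1}\ge\mu\operatorname{dist}(u^{k+1},\bar S)^{p-1}$$

for large $k$. The terms $m_k\tau_{k+1}^q$ are of order $k^{\alpha-q(\alpha-1)}$. Their sum diverges if $p\le p_1$. If $p>p_1$, its tails are of order $k^{-\kappa(q-1)}$. Both assertions now follow from Lemma 1(i). □

We shall use the following consequence of Hölder's inequality. If $\sum k^\alpha\|g^k\|<\infty$ and $\delta>1/\alpha$, then

$$\sum_k\|g^k\|^{\frac\delta{1+\delta}}\le\Big(\sum_kk^\alpha\|g^k\|\Big)^{\frac\delta{1+\delta}}\Big(\sum_kk^{-\alpha\delta}\Big)^{\frac1{1+\delta}}<\infty.\tag{19}$$

**Theorem 4.** *Let $f$ have growth of order $p_1$, and let $\nabla^2f$ be locally Hölder continuous with exponent $\delta\in(1/\alpha,1]$. If $\bar S$ has an interior point, then the sequence $\{u^k\}$ generated by (16) converges finitely to $\bar S$ for almost every starting pair. Otherwise it does so only for a null set of starting pairs.*

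**Proof of Theorem 4.** If $\bar S$ has no interior point, then it is null. So is each set $\Psi_k^{-1}(\bar S\times\mathbb R^n)$, which proves the last assertion.

Now let $\bar S$ have an interior point. We bound the Hessian by the argument of Glaeser [29]. For a unit vector $e$, the function

$$\chi_e(x)=\langle\nabla f(x),x-re\rangle$$

is nonnegative. Its gradient is $\delta$-Hölder on bounded sets, uniformly in $e$. Evaluate $\chi_e$ at distance $t\in(0,1]$ from $y^k$ in the direction $-\nabla\chi_e(y^k)$. This gives

$$0\le C\|g^k\|-t\|\nabla\chi_e(y^k)\|+Ct^{1+\delta}.$$

For large $k$ take $t=\|g^k\|^{1/(1+\delta)}$, or let $t\to0$ if $g^k=0$. Since $\nabla\chi_{-e}-\nabla\chi_e=2r(\nabla^2f)e$, we obtain

$$\|\nabla^2f(y^k)\|\le C\|g^k\|^{\delta/(1+\delta)}.$$

By Lemma 4, (19) and (17), $\inf_kJ_k>0$ for every starting pair. By Lemma 4 and (6), $\Psi_k$ converges pointwise. Lemma 2 shows that, for almost every starting pair, $x^*$ is not on the boundary of $\bar S$. Then $u^k\in\bar S$ for all large $k$. □

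Since $p_1\to\infty$ as $\alpha\downarrow1$, Theorem 4 covers every finite order of growth when the Hessian is locally Lipschitz and $\alpha$ is chosen close enough to $1$.

We finish with systems of linear inequalities. For $p>2$, let $\psi(t)=(t_+)^p$ for $t\le1$. For $t>1$, continue $\psi$ by its second-order Taylor polynomial at $1$, so that $\psi'$ is Lipschitz. Put

$$f(x)=\sum_{i=1}^l\psi(\langle a_i,x\rangle-b_i),\qquad a_i\ne0.\tag{20}$$

If the system $\langle a_i,x\rangle\le b_i$ is solvable, then $f$ has growth of order $p$ by Hoffman's error bound [30].

**Theorem 5.** *Suppose that the system $\langle a_i,x\rangle<b_i$, $1\le i\le l$, has a solution, and apply (16) to the function (20).*

(a) *If $2+1/\alpha<p\le p_1$, then $\{u^k\}$ converges finitely to $\bar S$ from every starting pair.*

(b) *If $p_1<p<p_2$, then it does so from almost every starting pair.*

(c) *For the single inequality $x\le0$ in $\mathbb R$, finite convergence fails for some starting pair if $p>p_1$. It fails on a nonempty open set of starting pairs if $p>p_2$.*

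**Proof of Theorem 5.** (a) By Lemma 4 and (7), both $u^k$ and $y^k$ equal $x^*+\tau_kv+o(\tau_k)$ for some $v$. Suppose that a constraint active at $x^*$ had $\langle a_i,v\rangle>0$. Then $\|g^k\|\ge c\tau_k^{p-1}$ for large $k$, contrary to $\sum k^\alpha\|g^k\|<\infty$. So for large $k$ only the constraints in

$$I=\{i\mid\langle a_i,x^*\rangle=b_i,\ \langle a_i,v\rangle=0\}$$

can be violated at $u^k$ or $y^k$.

Put $e^k=u^k-x^*-\tau_kv$ and $\hat y^k=e^k+\beta_k(e^k-e^{k-1})$, and let $f_0(x)=\sum_{i\in I}\psi(\langle a_i,x\rangle)$. For large $k$,

$$f(u^k)=f_0(e^k),\qquad g^k=\nabla f_0(\hat y^k),\qquad e^{k+1}=\hat y^k-sg^k.$$

Let $H_k=C\max\{f(u^k),f(y^k)\}^{(p-2)/p}$. If $C$ is large enough, then for large $k$ we have $\|\nabla^2f_0\|\le H_k$ on the segment $[e^k,\hat y^k]$, and $\|g^k\|^2\le H_kf_0(\hat y^k)$.

The growth condition gives $f(y^k)^{(p-1)/p}\le C\|g^k\|$. Also $f(u^k)\le f(y^{k-1})$. Hence $\sum H_k<\infty$, by (19) with $\delta=p-2$.

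Let $E_k=\|e^k-e^{k-1}\|^2+2sf_0(e^k)$. Convexity and the bound on the Hessian give

$$f_0(e^{k+1})+s\|g^k\|^2\ge f_0(\hat y^k)\ge f_0(e^k)+\langle g^k,\hat y^k-e^k\rangle-\tfrac12H_k\|\hat y^k-e^k\|^2.$$

Multiply by $2s$ and add the expansion of $\|e^{k+1}-e^k\|^2$. We get

$$E_{k+1}+s^2\|g^k\|^2\ge(1-sH_k)\beta_k^2E_k.$$

When $sH_k\le\frac12$, we also have $\|g^k\|^2\le2H_kf_0(e^{k+1})$. Therefore

$$(1+sH_k)\,w_{k+1}^2E_{k+1}\ge(1-sH_k)\,w_k^2E_k$$

for large $k$. If $E_k>0$ for one such $k$, then $\liminf w_k^2E_k>0$.

However, $w_k(e^k-e^{k-1})\to0$, and

$$w_k^2f(u^k)\le w_k^2\|g^{k-1}\|\,\|y^{k-1}-x^*\|=O\big(k^{\alpha+1}\|g^{k-1}\|\big).$$

The right side has lower limit zero by Lemma 4. Hence $E_k=0$, and $u^k\in\bar S$, for all large $k$.

(b) By Lemma 4, $\pi^k=O(k^\kappa)$. So $u^k-x^*$ and $y^k-x^*$ are $O(k^{\kappa+1-\alpha})=O(k^{-2/(p-2)})$. Consequently $\|\nabla^2f(y^k)\|=O(k^{-2})$, and $\inf_kJ_k>0$.

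Suppose that the set $I$ of constraints active at $x^*$ is nonempty, and let $U=\operatorname{span}\{a_i\mid i\in I\}$. For large $k$ we have $g^k\in U$, so $P_{U^\perp}\pi^k$ is eventually constant. Thus there is an integer $N$ such that, for all $k$, we have $J_k\ge1/N$ and

$$\|u^k\|\le N,\quad\|P_{U^\perp}\pi^k\|\le N,\quad\|P_U\pi^k\|\le Nk^\kappa,\quad\max_{i\in I}|\langle a_i,u^k\rangle-b_i|\le Nk^{\kappa+1-\alpha}.$$

For fixed $I$ and $N$, these inequalities confine $(u^k,\pi^k)$ to a set of volume $O(k^{(2\kappa+1-\alpha)\dim U})$. This tends to zero, because

$$2\kappa+1-\alpha=\alpha-1-\frac4{p-2}<0.$$

So the corresponding starting pairs form a null set. There are only countably many pairs $(I,N)$. For almost every starting pair, no constraint is active at $x^*$, and (b) follows.

(c) Here $f=\psi$ and $\bar S=(-\infty,0]$. If $u^{k+1}\ge0$, then $0\le y^k\le u^{k+1}/(1-sL)$, so $0\le g^k\le C(u^{k+1})^{p-1}$.

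Let $p>p_1$. Choose $\varepsilon>0$ with

$$C\varepsilon^{p-1}\sum_km_k\tau_{k+1}^{p-1}\le\varepsilon/2.$$

For an integer $K$, prescribe $(u^K,\pi^K)=(\varepsilon\tau_K,-\varepsilon)$ and run the iteration backwards. Induction with (6) gives

$$-\varepsilon\le\pi^k\le-\varepsilon/2,\qquad\varepsilon\tau_k/2\le u^k\le\varepsilon\tau_k,\qquad1\le k\le K.$$

Any accumulation point of $(u^1,\pi^1)$ as $K\to\infty$ generates a sequence with $u^k>0$ for all $k\ge1$.

Now let $p>p_2$. Put $\theta=2/(p-2)$, $X_k=k^\theta u^k$ and $Y_k=k^{\theta+1}(u^k-u^{k-1})$. Uniformly on compact subsets of $\{X>0\}$, iteration (16) reads

$$(X_{k+1},Y_{k+1})=(X_k,Y_k)+k^{-1}B(X_k,Y_k)+O(k^{-2}),$$

where

$$B(X,Y)=\big(\theta X+Y,\ (\theta+1-\alpha)Y-spX^{p-1}\big).$$

The field $B$ vanishes at the point with $Y=-\theta X$ and $spX^{p-2}=\theta(\alpha-1-\theta)>0$. Its Jacobian there has trace $2\theta+1-\alpha<0$ and determinant $2(\alpha-1-\theta)>0$.

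Hence there is a positive definite quadratic form $\Lambda$, centered at this point, with $\langle\nabla\Lambda,B\rangle\le-c\Lambda$ on a small ellipse $\{\Lambda\le\varepsilon\}\subset\{X>0\}$. On that ellipse,

$$\Lambda(X_{k+1},Y_{k+1})\le(1-c/k)\Lambda(X_k,Y_k)+C/k^2.$$

So the ellipse is invariant from some index $K$ on. Since $\Psi_K$ is a diffeomorphism, the starting pairs that reach its interior at step $K$ form a nonempty open set. For each of them, $u^k>0$ for all $k\ge K$. □

**Remark 3.** The continuous model of part (c), $\ddot u+(\alpha/t)\dot u+u_+^{p-1}=0$, is the radial Lane–Emden equation in dimension $\alpha+1$. The numbers $p_1-1$ and $p_2-1$ are its Serrin and Sobolev exponents. The threshold $p_2$ also appears in the convergence rates of [11].

**Remark 4.** Without momentum, the map $x\mapsto x-s\nabla f(x)$ is injective and fixes $\bar S$ pointwise. Gradient descent with the same step therefore never reaches $\bar S$ from outside. The finite convergence in Theorems 4 and 5 is due to the momentum term.

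## 4. Conclusions

For variational inequalities with a convex potential, weak sharpness is not needed for finite convergence once momentum is used. Under H\u00f6lder growth and the rules (R1) or (R2), inner sharpness is the exact condition for iteration (9) to converge finitely from almost every starting pair. For PLQ problems with a constant proximal parameter, it is the exact condition for finite convergence from every starting pair. Under the growth and smoothness assumptions of Theorem 4, an interior point of the solution set plays the corresponding role for Nesterov's method.

Some questions remain open. Theorems 2, 4 and 5(b) say nothing about the null set of pairs with $u^0=u^1$, which is covered only in the settings of Theorems 3 and 5(a). We have not decided the case $p=p_2$, or whether Theorem 4 extends to all orders of growth below $p_2$. We have not treated Nesterov's method with projections, or monotone operators that are not gradients. Finally, our arguments give no bound on the number of steps.
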